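# Deciding and Proving Stability of Semialgebraic Sets for Linear Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability of the origin of a linear ordinary differential equation (ODE) can be read off from its coefficients. This paper shows that the same holds for stability of every semialgebraic set, bounded or not. The key insight is that $\varepsilon$–$\delta$ estimates compose, so stability along the flow spreads to an open semigroup of maps that absorbs all oscillations. For linear and affine ODEs, and for polynomial ODEs given with a finite linear lift, this has three consequences: *i)* stability, asymptotic stability and global asymptotic stability of a semialgebraic set are equivalent to computable real arithmetic conditions on the (unperturbed) parameters of the ODE and the set, *ii)* differential dynamic logic (dL) proves every valid instance of these three properties, and *iii)* each stable semialgebraic set admits $\delta=\exp(-\varepsilon^{-k})$ for some $k$ and all small $\varepsilon$. Exponentially small $\delta$ can be necessary, so the set stability rules of Tan and Platzer, with polynomial Lyapunov functions, are incomplete already for a planar affine ODE. Set attractivity alone is decidable for these ODEs when there are no parameters, but it has no algebraic criterion: in one linear family it holds exactly at the rational parameter values.

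## 1 Introduction

The Routh–Hurwitz criterion turns asymptotic stability of a linear system into finitely many polynomial inequalities on its coefficients. It concerns a single equilibrium, whereas the desired operating states of a system often form a set, such as an axis, a surface or an unbounded region. Tan and Platzer [TP21] specify stability of arbitrary sets in dL and derive Lyapunov rules for it. They also refute a textbook Lyapunov rule for unbounded sets, using the ODE
$$a'=1,\qquad b'=b. \tag{1}$$
This ODE is affine, so the difficulty comes entirely from the set. That raises a question: *if the dynamics are linear and the set is an arbitrary semialgebraic set, is there still an algebraic stability criterion, and does every true instance have a proof?*

There are two reasons for doubt. First, set stability asks that for each $\varepsilon$ there be a $\delta$ for which a certain safety property holds. Safety of linear ODEs is not known to be decidable. Even for hitting a hyperplane, the known procedure for bounded time assumes Schanuel's conjecture, and a procedure for unbounded time would settle open problems in Diophantine approximation [COW16].

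Second, the relation between $\varepsilon$ and $\delta$ need not be algebraic. For ODE (1), consider the set $a\ge0\land(b=0\lor ab^2\ge1)$. A solution from $(0,\delta)$ leaves the axis, crosses a gap of width $a^{-1/2}$ at $a\approx\log(1/\delta)$, and enters the region $ab^2\ge1$. The set is stable, but $\delta$ must be exponentially small in $\varepsilon^{-2}$.

This paper answers both parts of the question affirmatively, in every dimension, with symbolic coefficients, and without number-theoretic conjectures. The individual safety properties are never decided. Instead, the quantifiers $\forall\varepsilon\,\exists\delta$ allow finitely many estimates to be chained, and chaining enlarges the flow to a semialgebraic family of maps that witnesses stability.

Section 3 turns these witnesses into a complete proof principle and an algebraic criterion. Section 4 bounds $\delta$ in terms of $\varepsilon$. Section 5 treats attractivity alone and stability with different pre- and postconditions, and shows that neither has an algebraic criterion. Proofs are in Appendices A–C.

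## 2 Background: Differential Dynamic Logic and Real Arithmetic

**Syntax and Semantics.** An ODE $x'=f(x)$ has state $x\in\mathbb R^n$. Its right-hand side is polynomial, with rational coefficients, in $x$ and in *parameters* $p$ that stay constant. Formula $[x'=f(x)]\phi$ says that $\phi$ holds at all times along the solution, and $\langle x'=f(x)\rangle\phi$ says that it holds at some time. A domain constraint $\&\,Q$ restricts both to times up to which $Q$ has held throughout.

The letters $P,Q,R,I$ denote formulas of first-order real arithmetic, possibly mentioning parameters, and also the sets they define. Let $\mathcal U_\varepsilon(P)=\{x:\operatorname{dist}(x,P)<\varepsilon\}$. The specifications of [TP21] are, with the ODE left implicit:
$$\begin{aligned}
\operatorname{Stab}(P,R)&\equiv\forall\varepsilon{>}0\,\exists\delta{>}0\,\forall x\,\big(\mathcal U_\delta(P)\to[x'=f(x)]\,\mathcal U_\varepsilon(R)\big)\\
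\operatorname{Asym}(P)&\equiv\forall\varepsilon{>}0\,\langle x'=f(x)\rangle[x'=f(x)]\,\mathcal U_\varepsilon(P)\\
\operatorname{Attr}(Q,P)&\equiv\forall x\,\big(Q\to\operatorname{Asym}(P)\big)
\end{aligned}$$
Formula $\operatorname{Asym}(P)$ defines the *region of attraction* of $P$. The set $P$ is

- **stable** if $\operatorname{Stab}(P,P)$ holds,
- **attractive** if $\exists\delta{>}0\,\operatorname{Attr}(\mathcal U_\delta(P),P)$ holds,
- **asymptotically stable** if it is stable and attractive,
- **globally asymptotically stable** if it is stable and $\operatorname{Attr}(\mathit{true},P)$ holds.

As in [TP21], only $x$ is perturbed, and $\delta$ may depend on $p$. From now on $\mathcal U_\varepsilon$ abbreviates $\mathcal U_\varepsilon(P)$.

**Real Arithmetic and Proof Calculus.** A set has *complexity* at most $d$ if it is a Boolean combination of sign conditions on at most $d$ real polynomials, of degree at most $d$, in at most $d$ variables. The coefficients are unrestricted. Three known facts are used.

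- **(F1)** If a first-order formula defines a set from real constants and sets of complexity at most $d$, then a bound on its complexity is computable from $d$ and the formula. The same holds for connected components [BPR06].
- **(F2)** A positive semialgebraic function of $\varepsilon\in(0,1)$ exceeds $\varepsilon^k$ on $(0,1/k)$ for all large $k$ [BCR98, Section 2.6].
- **(F3)** The invariance formula $\forall x\,(I\to[x'=f(x)\,\&\,Q]I)$ is provably equivalent in dL to a computable real arithmetic formula in the parameters [LZZ11, PT20].

*Derivable* refers to the calculus used in [TP21], which includes real arithmetic and the ODE axioms of [PT20].

## 3 Set Stability for Linear Dynamics

This section introduces a kind of certificate for set stability, derives its soundness in dL, and shows that certificates of bounded complexity always exist.

### 3.1 Linear Lifts

**Definition 1 (Linear lift).** A *linear lift* of $x'=f(x)$ is a vector $\psi=(\psi_1,\dots,\psi_N)$ of polynomials beginning with $x_1,\dots,x_n$, together with a matrix $A$ of polynomials in the parameters, such that the Lie derivative satisfies $\dot\psi=A\psi$ identically.

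Linear ODEs have the lift $\psi=x$ and affine ODEs have $\psi=(x,1)$. Some nonlinear ODEs also qualify. For example, $x_1'=px_1,\ x_2'=x_2+x_1^2$ has $\psi=(x_1,x_2,x_1^2)$. Every solution satisfies $\psi(x(t))=e^{tA}\psi(x(0))$ and hence exists for all time. **All ODEs below come with a given linear lift.**

### 3.2 Stability Certificates

Let $L=1+\sum_{i,j}A_{ij}^2$, so that $L\ge\max(1,2\|A\|)$. Extend the ODE by a clock and an exponential:
$$\alpha\ \equiv\ x'=f(x),\ t'=1,\ y'=Ly.$$
A certificate relates an initial state $x_0$ to the later states of $\alpha$.

**Definition 2 (Certificate).** For a real arithmetic formula $I(x_0,t,y,x)$, possibly with further constant symbols, $\operatorname{Cert}(I)$ is the conjunction of:

- **(C1)** $\forall x_0\ I(x_0,0,1,x_0)$
- **(C2)** $\forall x_0,t,y,x\ (I\to[\alpha]I)$
- **(C3)** $\forall\varepsilon{>}0\ \forall Y\ \exists\delta{>}0\ \forall x_0,t,y,x\ (I\land y\le Y\land x_0\in\mathcal U_\delta\to x\in\mathcal U_\varepsilon)$
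- **(C4)** $\forall\varepsilon{>}0\ \exists T\ \exists\delta{>}0\ \forall x_0,t,y,x\ (I\land t\ge T\land x_0\in\mathcal U_\delta\to x\in\mathcal U_\varepsilon)$

The associated convergence condition on $x_0$ is
$$\operatorname{Conv}(I)\equiv\forall\varepsilon{>}0\ \exists T\ \forall t,y,x\ (I\land t\ge T\to x\in\mathcal U_\varepsilon).$$

Condition (C4) controls late times and (C3) controls bounded times. Both are arithmetical, and so is (C2) by (F3). The transcendental step of joining them at $Y=e^{LT}$ is done once and for all in the following lemma.

**Lemma 3 (Certificate axioms).** *These formulas are derivable in dL:*
$$\operatorname{Cert}(I)\to\operatorname{Stab}(P,P),\qquad\quad \operatorname{Cert}(I)\land\operatorname{Conv}(I)\land x_0=x\to\operatorname{Asym}(P).$$

**Example 4 (A closing gap).** For ODE (1) and an integer $k\ge1$, let
$$P_k\equiv a\ge0\land(b=0\lor ab^{2k}\ge1),$$
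$$I\equiv t\ge0\land a=a_0+t\land\exists r\,(1\le r\le y\land b=rb_0).$$
Conditions (C1) and (C2) hold because $L\ge1$. For $t\ge0$ and $r\ge1$, the map $(a_0,b_0)\mapsto(a_0+t,rb_0)$ is $r$-Lipschitz and sends $P_k$ into itself. Thus (C3) holds with $\delta=\varepsilon/\max(1,Y)$.

Every point with $a>0$ is within distance $a^{-1/(2k)}$ of $P_k$. This gives (C4) with $\delta=1$ and $T=1+\varepsilon^{-2k}$, and it gives $\operatorname{Conv}(I)$ for every initial state. By Lemma 3, $P_k$ is provably globally asymptotically stable.

### 3.3 Completeness and Decidability

The main technical result is a converse to Lemma 3.

**Theorem 5 (Existence of certificates).** *From an ODE with a linear lift and a real arithmetic formula $P$, one can compute a number $d^*$ with the following property. For all real parameter values at which $P$ is stable, there is a set $I$ of complexity at most $d^*$ such that $\operatorname{Cert}(I)$ holds and $\operatorname{Conv}(I)$ defines exactly the region of attraction of $P$.*

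The bound does not depend on the parameter values, although the eigenvalues of $A$ may pass through resonances of arbitrarily high order as these values vary. One template for $I$ therefore covers all cases, and its coefficients can be eliminated.

**Theorem 6 (Algebraic criterion and completeness).** *From an ODE with a linear lift and a real arithmetic formula $P$, one can compute quantifier-free real arithmetic formulas $\Phi(p)$ and $\Psi(p,x)$ such that*
$$\operatorname{Stab}(P,P)\leftrightarrow\Phi,\qquad\quad\operatorname{Stab}(P,P)\land\operatorname{Asym}(P)\leftrightarrow\Psi$$
*are valid, and their right-to-left directions are derivable in dL. Consequently:*

1. *Stability, asymptotic stability and global asymptotic stability of $P$ are equivalent to $\Phi$, to $\Phi\land\exists\delta{>}0\,\forall x\,(\mathcal U_\delta\to\Psi)$, and to $\Phi\land\forall x\,\Psi$, respectively. Their validity and satisfiability are decidable.*
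2. *If $\phi$ is one of these three properties and $\Gamma$ is a finite set of real arithmetic assumptions on the parameters, then $\Gamma\vdash\phi$ is derivable whenever it is valid.*
3. *If $P$ is stable, its region of attraction is semialgebraic and is defined by $\Psi$.*

No closedness, boundedness or robustness is assumed of $P$, and nothing is assumed about the spectrum of $A$.

## 4 Quantitative Stability

This section bounds the perturbations that a stable set tolerates. Fix the parameter values. Let $\delta^*(\varepsilon)$ be the supremum of those $\delta\le1$ for which all solutions from $\mathcal U_\delta$ stay in $\mathcal U_\varepsilon$.

**Theorem 7 (Tolerated perturbations).** *Let $P$ be a stable semialgebraic set of an ODE with a linear lift $(\psi,A)$. There is $k$ such that $\delta^*(\varepsilon)\ge\exp(-\varepsilon^{-k})$ for all small $\varepsilon>0$. If $A$ is diagonalizable over $\mathbb C$, there is $k$ such that $\delta^*(\varepsilon)\ge\varepsilon^k$ for all small $\varepsilon>0$.*

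The exponential cannot be avoided, and no single $k$ serves all sets, even for ODE (1).

**Counterexample 8 (Incompleteness of polynomial Lyapunov rules).** *For ODE (1), the globally asymptotically stable set $P_k$ has*
$$\delta^*(\varepsilon)\le\varepsilon\exp\big(1-(2\varepsilon)^{-2k}\big)\qquad(0<\varepsilon<1/2).$$
*No polynomial Lyapunov function satisfies the premises of rule* GLyap *or rule* SLyap$^*_\ge$ *of [TP21] for $\operatorname{Stab}(P_k,P_k)$.*

The remaining set stability rules of [TP21] require a compact set. The counterexample makes no claim about Lyapunov functions that contain exponentials.

## 5 Attractivity and General Stability

This section examines the specifications of Section 2 that Theorem 6 leaves out. With numerical coefficients, attractivity can be decided without assuming stability.

**Theorem 9 (Attractivity).** *For an ODE with a linear lift and real arithmetic formulas $P,Q$, all without parameters, $\operatorname{Attr}(Q,P)$ is decidable provided that $Q$ is open. It is also decidable whether $P$ is attractive.*

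Thus all four notions of set stability in Section 2 are decidable for linear ODEs without parameters. With parameters, attractivity detects resonances of every order.

**Counterexample 10 (Attractivity defines $\mathbb Q$).** *On $\mathbb C^2=\mathbb R^4$, consider $z'=(1+i)z,\ w'=(1+ip)w$. Let $P$ consist of the points at distance at least $1$ from the curve $C=\{(s^2,s^2+is):s\ge1\}$. Then $P$ is attractive iff $p\in\mathbb Q$.*

So asymptotic stability has an algebraic criterion although one of its two conjuncts has none. It is also essential that the precondition and postcondition of $\operatorname{Stab}$ agree, since this is what allows estimates to be chained.

**Counterexample 11 (General stability defines $\mathbb Z$).** *Consider $z'=iz,\ w'=ipw$, with $P\equiv z=1\land w=1$ and $R\equiv|w-1|^2\le p^2|z-1|^2$. Then $\operatorname{Stab}(P,R)$ holds iff $p\in\mathbb Z$. For linear ODEs with parameters and real arithmetic formulas $P,R$ as input, it is undecidable whether $\operatorname{Stab}(P,R)$ holds for some parameter values.*

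## 6 Related Work

**Decision Problems for Linear Dynamics.** The closest work is that of Almagor, Kelmendi, Ouaknine and Worrell [AKOW20], which follows the discrete-time results of [ACOW18]. They synthesize invariants separating one orbit from a semialgebraic set, unconditionally for a tail of the orbit and under Schanuel's conjecture for the whole orbit. Continuous-time robust reachability is likewise decidable under that conjecture [DKM+22]. Karimov [Kar25] decides robust safety in discrete time for bounded initial sets.

Two ideas here come from that line of work: separating rotation from growth, and finding eventual signs from dominant exponentials (Lemma 13(c)). Theorem 9 parallels the decidability of ultimate positivity on open balls of initial values [ABGV24]. The new steps are the thickening of a stable flow (Lemma 14) and the resulting certificate of bounded complexity. They handle the initial time segment unconditionally and allow unbounded sets and symbolic matrices.

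**Deductive Verification.** The specifications are those of [TP21]. Completeness of dL is known for invariants [PT20] and for open properties on compact initial sets and time intervals [PQ25], with a linear version in [QP26]. The tube in Appendix B.2 is a Taylor enclosure of the kind used in such proofs. Relating initial and current states is the idea of transition invariants [PR04] and relational abstraction [ST11]. Linear lifts are the finite Koopman-invariant subspaces of [BBPK16]. Filling a compact connected group by products of an open set is a classical argument in control theory [JS72].

**Limits of Stability Analysis.** For general polynomial ODEs, Lyapunov stability [Kor26] and global asymptotic stability [SLL26] of a point are undecidable, so some restriction on the dynamics is necessary. Polynomial Lyapunov functions can fail to exist for nonlinear equilibria [AE18], whereas Counterexample 8 has affine dynamics. Testing integrality by periodic functions, as in Counterexample 11, goes back to Richardson [Ric68].

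## 7 Conclusion

For ODEs with a linear lift, stability of a semialgebraic set has an algebraic criterion, and its valid instances have dL proofs. The procedure iterates quantifier elimination bounds, and no claim is made about its efficiency. Open directions include *i)* the computational complexity of the problem, *ii)* deriving the left-to-right directions of Theorem 6 in dL, and *iii)* set stability when the parameters are perturbed together with the state.

## Appendix A. Proof Calculus

Besides first-order and modal reasoning, the derivations use the following principles. All are listed in [TP21, Appendix A], except Uniq, which is from [PT20]. Here $\beta$ is an ODE.

- **DG:** adding an equation that is affine in a fresh variable does not change the truth of a modal formula, whatever the initial value of that variable.
- **BDG:** any equations for fresh variables may be added in the same way if, along the joint solution, their squared norm stays below a polynomial in the old variables.
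- **dbx:** if $\dot q\ge gq$ for a polynomial $g$, then $q\ge0$ and $q>0$ are invariants.
- **DCC**, contraposed: if $E$ is an invariant of $\beta$, then $\langle\beta\rangle(\phi\land\lnot E)\to\langle\beta\,\&\,\lnot E\rangle\phi$.
- **B′:** $\langle\beta\rangle\exists Y\phi\leftrightarrow\exists Y\langle\beta\rangle\phi$, for $Y$ not in $\beta$.
- **Uniq:** $\langle\beta\,\&\,Q_1\rangle\phi\land\langle\beta\,\&\,Q_2\rangle\phi\to\langle\beta\,\&\,Q_1\land Q_2\rangle\phi$.

The formula $t=0\to\langle t'=1\rangle\,t\ge T$ is also derivable, by rule SP$_c$ of [TP21] with staging set $0\le t\le T$.

**Proof of Lemma 3.** The variables $t,y$ are not free in either formula, so assume $t=0$ and $y=1$. Let $\beta\equiv t'=1,\ y'=Ly$. The hypotheses $\operatorname{Cert}(I)$ and $\operatorname{Conv}(I)$ have no evolving free variables and remain available under all modalities.

*Step 1: $[\beta]\phi\leftrightarrow[\alpha]\phi$ when $\phi$ does not mention $x$.* Let a fresh constant $h$ equal the initial value of $\|\psi(x)\|^2$. The Lie derivative of $hy-\|\psi\|^2$ is
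$$Lhy-2\psi\cdot A\psi\ \ge\ L(hy-\|\psi\|^2).$$
By dbx, $[\alpha]\,\|x\|^2\le hy$, so BDG applies.

*Step 2: $\langle\beta\rangle\,t\ge T$ and $\langle\alpha\rangle\,t\ge T$ for every $T$.* The first follows from $\langle t'=1\rangle\,t\ge T$ by DG. The second follows from the first by Step 1.

*Step 3: $\exists Y\,[\beta](t\ge T\lor y\le Y)$ for every $T$.* Step 2 and arithmetic give $\langle\beta\rangle\exists Y(Y\ge0\land t\ge T\land y\le Y)$. By B′, there is $Y\ge0$ with $\langle\beta\rangle(E_1\land\lnot E_2)$, where $E_1\equiv t\ge T$ and $E_2\equiv y>Y$. Both $E_1$ and $E_2$ are invariants by dbx.

Suppose the claim fails for this $Y$, that is, $\langle\beta\rangle(E_2\land\lnot E_1)$. Two uses of DCC give $\langle\beta\,\&\,\lnot E_2\rangle E_1$ and $\langle\beta\,\&\,\lnot E_1\rangle E_2$. Weakening both postconditions and applying Uniq gives
$$\langle\beta\,\&\,\lnot E_1\land\lnot E_2\rangle(E_1\lor E_2).$$
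This is contradictory, because the domain constraint holds in the final state.

*Stability.* Given $\varepsilon$, obtain $T,\delta_1$ from (C4), then $Y$ from Step 3, then $\delta_2$ from (C3). None of them depends on $x$. Let $\delta=\min(\delta_1,\delta_2)$, take $x\in\mathcal U_\delta$, and put $x_0=x$.

Conditions (C1) and (C2) give $[\alpha]I$. Steps 3 and 1 give $[\alpha](t\ge T\lor y\le Y)$. Using (C4) in the first case and (C3) in the second yields $[\alpha]\,\mathcal U_\varepsilon$. Finally, DG removes $t$ and $y$.

*Convergence.* Given $\varepsilon$, obtain $T$ from $\operatorname{Conv}(I)$. Step 2 and $[\alpha]I$ give $\langle\alpha\rangle(I\land t\ge T)$. The formula $I\land t\ge T$ is an invariant and implies $x\in\mathcal U_\varepsilon$. Hence $\langle\alpha\rangle[\alpha]\,\mathcal U_\varepsilon$, and DG removes $t$ and $y$ from both modalities. ∎

## Appendix B. Proofs

Fix real parameter values. Let $d_0$ bound $N$, the degree of $\psi$ and the complexity of $P$. Such a bound can be computed independently of the parameter values.

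### B.1 A Group Containing the Flow

Let $\lambda_j+i\omega_j$, for $j=1,\dots,m$, be the distinct eigenvalues of $A$ with $\omega_j\ge0$. Let $\Pi_j$ be their spectral projections and $A_{\rm nil}$ the nilpotent part of $A$. With $\mathbb T$ the unit circle, consider the abelian group and one-parameter subgroup
$$G=\mathbb R\times\mathbb R_{>0}^m\times\mathbb T^m\subseteq\mathbb R^{1+3m},\qquad\gamma(t)=(t,e^{\lambda t},e^{i\omega t}).$$
Elements are written $g=(t,r,\tau)$. The group law adds first coordinates and multiplies the others, and $\mathbf 1$ is the identity. A subscript such as $X_{\ge T}$ restricts the coordinate $t$. Define
$$\rho(t,r,\tau)=e^{tA_{\rm nil}}\Big(\sum_{\omega_j=0}r_j\Pi_j+\sum_{\omega_j>0}r_j\big(\tau_j\Pi_j+\overline{\tau_j\Pi_j}\big)\Big).$$
This is a homomorphism $G\to GL_N(\mathbb R)$. Its entries are polynomials of degree at most $N+1$, and $\rho(\gamma(t))=e^{tA}$. Let $g\cdot x$ denote the first $n$ coordinates of $\rho(g)\psi(x)$. Then $\gamma(t)\cdot x$ is the solution from $x$.

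For $d\ge1$, impose on $G$ the equations
$$r^\mu=1\ \text{ whenever }\mu\cdot\lambda=0,\qquad\tau^\nu=1\ \text{ whenever }\nu\cdot\omega=0,$$
where $\mu,\nu\in\mathbb Z^m$ have entries of absolute value at most $2d$. Let $H_d$ be the identity component of the resulting subgroup.

The groups $H_d$ are closed and connected, contain $\gamma(\mathbb R)$, and decrease with $d$. Their complexity is computably bounded by (F1). Each is a product $\mathbb R\times H_d'\times K_d$, where $K_d\subseteq\mathbb T^m$ is compact and connected. The factor $K_d$ is regarded as a subgroup of $H_d$.

**Lemma 12.** *A polynomial $q$ of degree at most $d$ with $q\circ\gamma\equiv0$ vanishes on $H_d$.*

*Proof.* On $G$, write $q$ as a complex linear combination of monomials $t^kr^\mu\tau^\nu$ whose exponents have absolute value at most $d$. Along $\gamma$, such a monomial equals $t^ke^{(\mu\cdot\lambda+i\nu\cdot\omega)t}$. Group the monomials by the triple $(k,\mu\cdot\lambda,\nu\cdot\omega)$. Distinct triples give linearly independent functions, so the coefficients in each group sum to zero. Monomials in the same group agree on $H_d$. ∎

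Put $d_1=d_0(d_0+1)$. For fixed $x$, the identity $\psi(g\cdot x)=\rho(g)\psi(x)$ has degree at most $d_1$ in $g$ and holds along $\gamma$. For $d\ge d_1$ it therefore holds on $H_d$. It follows that $g\cdot(h\cdot x)=(gh)\cdot x$, so $H_d$ acts on $\mathbb R^n$.

For $H=H_d$ and $K=K_d$ with $d\ge d_1$, define
$$\Sigma(\delta,\varepsilon)=\{g\in H:g\cdot\mathcal U_\delta\subseteq\mathcal U_\varepsilon\},\qquad\Lambda(x,\varepsilon)=\{g\in H:g\cdot x\in\mathcal U_\varepsilon\}.$$
Call $X\subseteq H$ *uniform* if for every $\varepsilon>0$ there is $\delta>0$ with $X\subseteq\Sigma(\delta,\varepsilon)$. Then $P$ is stable iff $\gamma([0,\infty))$ is uniform. Subsets and finite unions of uniform sets are uniform. So are products, because
$$\Sigma(\eta,\varepsilon)\,\Sigma(\delta,\eta)\subseteq\Sigma(\delta,\varepsilon).$$
Define further
$$M=\{g\in H:\{g\}\text{ is uniform}\},\qquad W=\{g\in H:g\text{ has a uniform neighborhood in }H\},$$
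$$X^\flat=\{(t,r):(t,r,\tau)\in X\text{ for all }\tau\in K\}\qquad(X\subseteq H).$$
By (F1), there is a computable function $F(d)\ge d$ that bounds the complexity of all the sets
$$\Sigma(\delta,\varepsilon),\quad M\setminus W,\quad W\cup\{\mathbf 1\},\quad\Sigma(\delta,\varepsilon)^\flat,\quad\Lambda(x,\varepsilon)^\flat. \tag{2}$$

Now put $d_{j+1}=F(d_j)$. The dimensions of the groups $H_{d_j}$ are nonincreasing and lie between $1$ and $2m+1$. So for some $j\le2m+1$, the groups $H_{d_j}$ and $H_{d_{j+1}}$ have the same dimension. Being connected and nested, they are equal.

**Fix this group $H$ and put $D=d_{j+1}$.** The sets (2) have complexity at most $D$, and Lemma 12 holds for $H$ in degree $D$. The number $D$ is bounded computably in $d_0$.

### B.2 Signs Along the Flow

Let $\ell$ be one more than the dimension of the space of polynomials of degree at most $D$ on $\mathbb R^{1+3m}$. In particular, $\ell>D$. Write $z=(r,\tau)$, and let $z_\ell(t)$ be the Taylor polynomial of degree $\ell$ of $(e^{\lambda t},e^{i\omega t})$ at $0$. Define a tube, to be used for small times:
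$$\Theta=\{(t,z)\in H:t\ge0,\ \|z-z_\ell(t)\|\le t^\ell\}.$$
For large times, let $Z$ be the set of $(t,r)\in[0,\infty)\times\mathbb R_{>0}^m$ such that
$$r^\mu\ge\big(1+(\mu\cdot\lambda)\,t/\ell\big)^\ell\quad\text{for all }\mu\in\mathbb Z^m\text{ with }\|\mu\|_\infty\le D,\ \mu\cdot\lambda\ge0.$$
The set $Z$ contains $(t,e^{\lambda t})$ for $t\ge0$. It is closed under the group law, because $(1+u)(1+v)\ge1+u+v$ for $u,v\ge0$.

**Lemma 13.** *Let $X$ have complexity at most $D$.*

- *(a) If $X\subseteq H$, then for all $t$ outside a discrete set, $\gamma(t)\in X$ implies that $\gamma(t)$ is interior to $X$ in $H$.*
- *(b) If $X\subseteq H$ contains $\gamma([0,\infty))$, then $\Theta_{\le s}\subseteq X$ for some $s>0$.*
- *(c) If $X\subseteq\mathbb R\times\mathbb R^m_{>0}$, then for some $T$ the set $Z_{\ge T}$ is contained in $X$ or disjoint from it.*

*Proof.* Let $q$ range over the polynomials defining $X$. In (a) and (b), those with $q\circ\gamma\equiv0$ vanish on $H$ by Lemma 12 and can be ignored.

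(a) Each remaining $q\circ\gamma$ is analytic and has a discrete zero set. Away from these zeros, all signs are constant on a neighborhood of $\gamma(t)$ in $H$.

(b) The functions $q\circ\gamma$ with $\deg q\le D$ form a space of dimension less than $\ell$ that is closed under differentiation. Each of them therefore solves a homogeneous linear ODE with constant coefficients of order less than $\ell$. Hence a nonzero one vanishes at $0$ to order less than $\ell$.

On $\Theta$, one has $q(t,z)=q(\gamma(t))+O(t^\ell)$ as $t\to0$. So $q(t,z)$ and $q(\gamma(t))$ have the same sign for small $t>0$. The only point of $\Theta$ with $t=0$ is $\gamma(0)$.

(c) If $\mu\cdot\lambda=0$ and $\|\mu\|_\infty\le D$, the inequalities for $\pm\mu$ force $r^\mu=1$ on $Z$. Collecting terms, either $q$ vanishes on $Z$, or on $Z$ it equals $\sum_jq_j(t)r^{\mu_j}$, with nonzero polynomials $q_j$ and $\mu_1\cdot\lambda>\mu_2\cdot\lambda>\cdots$.

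For $j>1$, the definition of $Z$ gives $r^{\mu_j-\mu_1}=O(t^{-\ell})$. Thus $q/r^{\mu_1}=q_1(t)+O(t^{D-\ell})$, whose sign is constant on $Z_{\ge T}$ for large $T$. ∎

### B.3 Thickening a Stable Flow

**Lemma 14.** *The set $W$ is open in $H$, satisfies $WM\subseteq W\subseteq M$, and has only uniform compact subsets. If $P$ is stable, then:*

1. *$\gamma(t)\in W$ for all $t>0$;*
2. *$\gamma([k_0,\infty))K$ is uniform for some integer $k_0$.*

*Proof.* Openness and $W\subseteq M$ hold by definition. If $V$ is a uniform neighborhood of $w$ and $g\in M$, then $Vg$ is a uniform neighborhood of $wg$. A compact subset of $W$ is covered by finitely many uniform sets.

(1) The first step is to show that $M\setminus W$ has empty interior in $H$. Let
$$M_k=\{g\in H:g\in\Sigma(\varepsilon^k,\varepsilon)\text{ for all }0<\varepsilon<1/k\}.$$
Each $M_k$ is semialgebraic and uniform. For $g\in M$, the function $\varepsilon\mapsto\sup\{\delta\le1:g\in\Sigma(\delta,\varepsilon)\}$ is positive and semialgebraic. By (F2), $M=\bigcup_kM_k$.

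A semialgebraic subset of $H$ is a finite union of locally closed sets, so it is nowhere dense unless it has an interior point. If $M\setminus W$ contained a nonempty open set $O$, Baire's theorem would therefore give some $M_k\cap O$ an interior point. That point would lie in $W$, which is a contradiction.

Stability gives $\gamma([0,\infty))\subseteq M$. By Lemma 13(a) for $M\setminus W$, one has $\gamma(t')\in W$ for all $t'>0$ outside a discrete set. Given $t>0$, choose such a $t'<t$. Then $\gamma(t)=\gamma(t')\gamma(t-t')\in WM\subseteq W$.

(2) Since $\gamma(1)\in W$, the set $\gamma(1)V$ is uniform for some symmetric open neighborhood $V$ of $\mathbf 1$ in $K$. The increasing union $\bigcup_kV^k$ is an open subgroup of the connected group $K$, so it equals $K$. By compactness, $V^{k_0}=K$ for some $k_0$.

Hence $\gamma(k_0)K=(\gamma(1)V)^{k_0}$ is a finite product of uniform sets. It is uniform, and so is its product with $\gamma([0,\infty))$. ∎

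Part (2) is the reason that no Diophantine approximation is needed: after time $k_0$, the actual phases $e^{i\omega t}$ can be replaced by arbitrary elements of $K$.

**Lemma 15.** *If $P$ is stable, there is a set $S\subseteq H_{\ge0}$, of complexity computably bounded in $d_0$, such that:*

- *(S1) $\mathbf 1\in S$, and $S\gamma(u)\subseteq S$ for all $u\ge0$.*
- *(S2) Every subset of $S$ that is relatively compact in $G$ is uniform.*
- *(S3) For every $\varepsilon>0$ there are $T$ and $\delta>0$ with $S_{\ge T}\subseteq\Sigma(\delta,\varepsilon)$.*
- *(S4) If $x$ is in the region of attraction of $P$, then for every $\varepsilon>0$ there is $T$ with $S_{\ge T}\subseteq\Lambda(x,\varepsilon)$.*

*Proof.* Along any curve $u\mapsto g\gamma(u)$, the component $z$ solves the linear ODE $z'=Bz$ given by $r_j'=\lambda_jr_j$ and $\tau_j'=i\omega_j\tau_j$. Also $\|z_\ell'(t)-Bz_\ell(t)\|\le ct^\ell$ for $t\ge0$ and a constant $c$. Choose $s>0$ so small that:

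- $(\|B\|+c)s<\ell$;
- $\gamma([0,s])\subseteq\Theta$, which is possible because the Taylor remainder is $O(t^{\ell+1})$;
- all $r_j\ge1/2$ on $\Theta_{\le s}$, so that $\Theta_{\le s}$ is compact;
- $\Theta_{\le s}\subseteq W\cup\{\mathbf 1\}$, which is possible by Lemmas 14(1) and 13(b).

With $\overline W$ the closure of $W$ in $H$, define
$$S=\big\{(t,r,\tau)\in\Theta_{\le s}\cup\Theta_{=s}\overline W\ :\ (t,r)\in Z\big\}.$$
Its complexity is computably bounded by (F1), since $s$ enters only as a real constant.

(S1) Clearly $\mathbf 1\in S$. Along a curve $g\gamma(u)$, put $e=z-z_\ell(t)$. Wherever $0<t\le s$ and $\|e\|=t^\ell$,
$$\tfrac{d}{dt}\big(\|e\|-t^\ell\big)\le(\|B\|+c)\,t^\ell-\ell\,t^{\ell-1}<0.$$
So a curve starting in $\Theta_{\le s}$ with $t>0$ stays in $\Theta$ until $t=s$. The curve starting at $\mathbf 1$ does so by the choice of $s$.

After time $s$ the curve lies in $\Theta_{=s}W$, by Lemma 14(1). The set $\Theta_{=s}\overline W$ is preserved because $W\gamma(u)\subseteq WM\subseteq W$. The condition $(t,r)\in Z$ is preserved because $Z$ is closed under the group law.

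(S2) The set $\Theta_{=s}\overline W$ is closed, being the product of a compact set and a closed set. It lies in $W$. Indeed, for $w\in W$ and $v\in\overline W$, choose $v'\in W$ so close to $v$ that $wvv'^{-1}\in W$. Then $wv=(wvv'^{-1})v'\in WM\subseteq W$. Thus relatively compact subsets of $\Theta_{=s}\overline W$ are uniform.

It remains to show that $\Theta_{\le s}$ is uniform. Given $\varepsilon$, stability and Lemma 13(b) give $\delta,s'>0$ with $\Theta_{\le s'}\subseteq\Sigma(\delta,\varepsilon)$. The part of $\Theta$ with $s'\le t\le s$ is a compact subset of $W$. It lies in $\Sigma(\delta,\varepsilon)$ after $\delta$ is decreased.

(S3) By Lemma 14(2), choose $\delta$ with $\gamma([k_0,\infty))K\subseteq\Sigma(\delta,\varepsilon)$. Since $e^{i\omega t}\in K$, this says that $(t,e^{\lambda t})\in\Sigma(\delta,\varepsilon)^\flat$ for $t\ge k_0$. These points lie in $Z$, so Lemma 13(c) yields $T$ with
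$$Z_{\ge T}\subseteq\Sigma(\delta,\varepsilon)^\flat. \tag{3}$$
Hence $S_{\ge T}\subseteq\Sigma(\delta,\varepsilon)$.

(S4) Take the same $\delta$. For large $t$, one has $\gamma(t-k_0)\cdot x\in\mathcal U_\delta$. Applying $\gamma(k_0)K$ gives $(t,e^{\lambda t})\in\Lambda(x,\varepsilon)^\flat$. Conclude by Lemma 13(c) as before. ∎

### B.4 Proofs for Set Stability

**Proof of Theorem 5.** With $S$ from Lemma 15, let $I(x_0,t,y,x)$ be
$$\exists r,\tau\ \Big((t,r,\tau)\in S\ \land\ x=(t,r,\tau)\cdot x_0\ \land\ 1+t\le y\ \land\ \bigwedge_j 1/y\le r_j\le y\Big).$$
By (F1), its complexity is at most a number $d^*$ computable from $d_0$.

Condition (C1) is witnessed by $\mathbf 1$. For (C2), if $g$ witnesses $I$, then $g\gamma(u)$ witnesses $I$ after time $u$. This uses (S1), the group action, and $L\ge\max(1,|\lambda_j|)$.

If $y\le Y$, all witnesses lie in the compact subset of $G$ given by $0\le t\le Y$ and $1/Y\le r_j\le Y$. So (S2) gives (C3). Condition (C4) follows from (S3).

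Every point of the region of attraction satisfies $\operatorname{Conv}(I)$ by (S4). The converse is the second formula of Lemma 3. ∎

**Proof of Theorem 6.** There is a computable formula $I^*(c;x_0,t,y,x)$ whose instances include all sets of complexity at most $d^*$ in these variables. The vector $c$ lists the coefficients of $d^*$ polynomials of degree at most $d^*$, together with one selector for each of the $3^{d^*}$ sign patterns.

By (F3) and quantifier elimination, compute quantifier-free formulas provably equivalent to
$$\exists c\ \operatorname{Cert}(I^*)\qquad\text{and}\qquad\exists c\ \big(\operatorname{Cert}(I^*)\land\operatorname{Conv}(I^*)\big).$$
Call them $\Phi$ and $\Psi$, renaming $x_0$ to $x$ in the latter. Lemma 3 derives the right-to-left implications. Theorem 5 shows that the left-to-right implications are valid.

Claims (1) and (3) follow from the definitions and the decidability of real arithmetic. For (2), let $\hat\phi$ be the arithmetic equivalent of $\phi$ given in (1). If $\Gamma\vdash\phi$ is valid, then $\Gamma\vdash\hat\phi$ is valid and is proved by real arithmetic. The implication $\hat\phi\to\phi$ follows by first-order reasoning from the two derived implications. A cut finishes the derivation. ∎

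### B.5 Proof for Quantitative Stability

**Proof of Theorem 7.** Inclusion (3) persists when $T$ grows or $\delta$ shrinks. So for each $\varepsilon$ it holds with $(T,\delta)=(1/u,u)$ for some $u\in(0,1]$. The supremum of these $u$ is semialgebraic in $\varepsilon$. By (F2), for large $k$ and small $\varepsilon$,
$$Z_{\ge\varepsilon^{-k}}\subseteq\Sigma(\varepsilon^k,\varepsilon)^\flat. \tag{4}$$
Likewise, for large $k$ and small $u$, the certificate of Theorem 5 satisfies (C3) with tolerance $u$, bound $Y=1/u$ and $\delta=u^k$.

Suppose that $\gamma(t)\in\Sigma(\varepsilon^k,\varepsilon)$ for all $t\ge T$. Put $u=\min(\varepsilon,e^{-LT})$. For $t\le T$ one has $y=e^{Lt}\le1/u$, so (C3) covers those times. Therefore
$$\delta^*(\varepsilon)\ge\min(\varepsilon^k,e^{-kLT}). \tag{5}$$
By (4), $T=\varepsilon^{-k}$ is admissible. This gives $\delta^*(\varepsilon)\ge\exp(-\varepsilon^{-k-1})$ for small $\varepsilon$.

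If $A$ is diagonalizable, then $\rho$ does not depend on $t$. So $(t,r)\in\Sigma(\varepsilon^k,\varepsilon)^\flat$ is a semialgebraic condition on $(\varepsilon,r)$ alone. At $r=e^{\lambda t}$, each of its defining polynomials is identically zero or has the form $\sum_jq_j(\varepsilon)e^{\kappa_jt}$, with nonzero polynomials $q_j$ and $\kappa_1>\kappa_2>\cdots$.

For small $\varepsilon$, all $q_j(\varepsilon)$ are bounded and $|q_1(\varepsilon)|$ is at least a fixed power of $\varepsilon$. Hence all signs are constant on $t\ge c\log(1/\varepsilon)$, for a constant $c$ independent of $\varepsilon$. By (4) the condition holds for large $t$, so it holds on this whole half-line. Now (5) with $T=c\log(1/\varepsilon)$ gives a power of $\varepsilon$. ∎

### B.6 Proof for Attractivity

**Proof of Theorem 9.** Now $A$ is rational, so $\lambda$, $\omega$ and the coefficients of $\rho$ are computable real algebraic numbers. Linear algebra in a number field yields generators of all integer relations among the $\lambda_j$, and of all those among the $\omega_j$.

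Choose $d\ge d_1$ to bound the entries of these generators, and use $H=H_d$ and $D=F(d)$. Then $H=H_{d'}$ for all $d'\ge d$. By Kronecker's theorem, $\{e^{i\omega t}:t\ge T\}$ is dense in $K$ for every $T$.

The claim is that, for open $Q$, $\operatorname{Attr}(Q,P)$ holds iff
$$\forall x\in Q\ \ \forall\varepsilon{>}0\ \ \exists T\quad Z_{\ge T}\subseteq\Lambda(x,\varepsilon)^\flat. \tag{6}$$
This is a first-order sentence with real algebraic constants, so it is decidable. It remains one when $Q=\mathcal U_\delta$ and $\exists\delta{>}0$ is prefixed, which decides attractivity. Clearly (6) implies $\operatorname{Attr}(Q,P)$.

Conversely, suppose (6) fails at $x\in Q$ and $2\varepsilon$. By Lemma 13(c), the open subsets
$$E_t=\{\tau\in K:\operatorname{dist}((t,e^{\lambda t},\tau)\cdot x,\ P)>\varepsilon\}$$
of $K$ are nonempty for all large $t$. Let $\sigma\in K$ be a limit of points of $E_t$ along some sequence $t\to\infty$.

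For each $\eta>0$, the statement that $E_t$ has a point within $\eta$ of $\sigma$ is a semialgebraic condition on $(t,e^{\lambda t})$. It holds for arbitrarily large $t$. By Lemma 13(c), applied with a larger complexity bound if necessary, it holds for all large $t$.

The open sets $O_j=\bigcup_{t\ge j}e^{-i\omega t}E_t$ are therefore dense in $K$. Indeed, given $\tau_0$ and $\eta$, choose a large $t\ge j$ with $\|\tau_0e^{i\omega t}-\sigma\|<\eta$. Then $e^{-i\omega t}E_t$ has a point within $2\eta$ of $\tau_0$.

By Baire's theorem, $\bigcap_jO_j$ is dense. Since $Q$ is open, this intersection contains a $\tau$ so close to $\mathbf 1$ that $\tau\cdot x\in Q$. The solution from $\tau\cdot x$ is $(t,e^{\lambda t},\tau e^{i\omega t})\cdot x$. Its distance from $P$ exceeds $\varepsilon$ at arbitrarily large times, so $\operatorname{Attr}(Q,P)$ fails. ∎

## Appendix C. Counterexamples

**Proof for Counterexample 8.** Let $T=(2\varepsilon)^{-2k}-1>0$. The solution from $(0,\varepsilon e^{-T})$ starts within $\varepsilon e^{-T}$ of $P_k$ and reaches $(T,\varepsilon)$. Every point $(a,b)$ at distance less than $\varepsilon$ from $(T,\varepsilon)$ has $a<(2\varepsilon)^{-2k}$ and $0<b<2\varepsilon$, so it lies outside $P_k$. Thus $(T,\varepsilon)\notin\mathcal U_\varepsilon$, and $\delta^*(\varepsilon)\le\varepsilon e^{-T}$.

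For a function $v$, the premise of GLyap demands that for each $\varepsilon$ there be $0<\delta\le\eta\le\varepsilon$ and a level $\kappa$ such that:

- $v\ge\kappa$ on the boundary of $\mathcal U_\eta$;
- $\mathcal U_\delta\subseteq P_k\cup\{v<\kappa\}$;
- $P_k\cup\{v<\kappa\}$ is invariant within the closure of $\mathcal U_\eta$.

These conditions prevent solutions from $\mathcal U_\delta$ from reaching the boundary of $\mathcal U_\eta$. So every such $\delta$ is at most $\delta^*(\varepsilon)$ when $\varepsilon\le1$.

If $v$ is polynomial, then by (F3) the supremum of such $\delta$ is a positive semialgebraic function of $\varepsilon$. By (F2) it exceeds a power of $\varepsilon$ near $0$, which contradicts the bound on $\delta^*$. The premises of SLyap$^*_\ge$ imply those of GLyap with the same $v$ [TP21, Appendix B], so they fail as well. ∎

**Proof for Counterexample 10.** Points of $C$ have norm at least $\sqrt3$. Thus $P$ contains the origin and the torus $|z|=|w|=1/2$.

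Let $p=j/k$ with integers $j$ and $k\ge1$. Suppose that a solution lies outside $P$ along a sequence of times tending to infinity. At these times it is within distance $1$ of points $(s^2,s^2+is)$. The solution is nonzero and its norm grows like $e^t$, so $s\to\infty$. Hence $z,w\ne0$, and modulo $2\pi$,
$$\arg z=O(s^{-2}),\qquad\arg w=1/s+O(s^{-2}).$$
The quantity $(w/|w|)^k(z/|z|)^{-j}$ is constant along the solution. At the chosen times it equals $\exp\big(ik/s+iO(s^{-2})\big)$, which tends to $1$ but differs from $1$ for large $s$. This is a contradiction. So every solution eventually stays in $P$, and $P$ is attractive.

Let $p$ be irrational, and put $s=(e^t/2)^{1/2}$ for $t\ge1$. Since $|e^{i\theta}-1-i\theta|\le\theta^2/2$, the point $(s^2,s^2e^{i/s})$ is within $1/2$ of $C$. It is reached at time $t$ from
$$\tfrac12\big(e^{-it},\ e^{i/s}e^{-ipt}\big).$$
By Kronecker's theorem and $1/s\to0$, these initial points with $t\ge j$ are dense in the torus, for every $j\ge1$.

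So the points of the torus whose solutions come closer than $3/4$ to $C$ at some time $t\ge j$ form a dense open set. By Baire's theorem, some point lies in all of these sets. Its solution starts in $P$ and is more than $1/4$ away from $P$ at arbitrarily large times. Thus $P$ is not attractive. ∎

**Proof for Counterexample 11.** The flow is isometric and $R$ is closed. Hence $\operatorname{Stab}(P,R)$ holds iff $(e^{it},e^{ipt})\in R$ for all $t\ge0$. For $p\in\mathbb Z$, this follows from $|z^p-1|\le|p|\,|z-1|$ on the unit circle. For $p\notin\mathbb Z$, it fails at $t=2\pi$.

Given an integer polynomial $q(p_1,\dots,p_m)$, take $z'=iz$ and $w_j'=ip_jw_j$ for $j=1,\dots,m$. Let $P$ be the point $z=w_1=\dots=w_m=1$, and let
$$R\ \equiv\ q(p)=0\ \land\ \bigwedge_j|w_j-1|^2\le p_j^2\,|z-1|^2.$$
By the same argument, $\operatorname{Stab}(P,R)$ holds exactly when $p$ is an integer zero of $q$. The existence of such a zero is undecidable [Mat93]. ∎
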